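# How Fast Can Large Margin Semi-supervised Learning Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin semi-supervised learning steers the decision boundary into a region where unlabeled data are sparse. For a density that vanishes to order $\theta$ on a straight boundary, Wang and Shen (2007) obtained a regret of order $n_u^{-(\theta+1)/2}$, up to logarithms, which is arbitrarily fast as $\theta$ grows. Their density is exactly symmetric about the boundary. This article asks what remains of this rate when the valley is smoothly tilted. For $\theta>1$, we show that no linear large margin machine with preassigned tuning can learn its classification and grouping boundaries faster than $n^{-2(\theta+1)/(\theta+3)}$, whatever its loss. This exponent is sharp and always below 2. Arbitrarily fast learning is nevertheless possible. Reweighting the unlabeled points to balance the two sides of the margin gives the rate $n_u^{-\alpha(\theta+1)/(2\alpha+\theta+p-2)}$ for curved boundaries of smoothness $\alpha$ in dimension $p$, and this rate is minimax optimal.

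**Keywords:** balancing weights, grouping, low density separation, minimax rates, reflection

## 1. Introduction

When labels are expensive, the positions of unlabeled inputs may be the main source of information about a decision boundary. We observe labeled data $(X_i,Y_i)_{i=1}^{n_l}$, with $Y_i=\pm1$, and unlabeled data $(X_j)_{j=n_l+1}^n$, with $n=n_l+n_u$. All observations are independent, and the inputs have a common density on $[-1,1]^p$. A decision function $f$ is judged by its Bayesian regret $e(f,f^*)$, the misclassification probability of $\mathrm{Sign}(f)$ minus that of the Bayes rule $\mathrm{Sign}(f^*)$.

Methods that seek a boundary of low density include the transductive support vector machine (TSVM; Vapnik, 1998) and the machines SSVM and SPSI of Wang and Shen (2007), which couple a classification function with a separate grouping function. Related theory covers the cluster assumption (Rigollet, 2007; Singh, Nowak and Zhu, 2008), consistency of low density cuts (Ben-David, Lu, Pál and Sotáková, 2009), and limits on safely improving a decreasing surrogate loss (Krijthe and Loog, 2018).

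Suppose that the density vanishes to order $\theta$ on a boundary of smoothness $\alpha$, and that the label noise is bounded. The known rate for this situation is, up to logarithms,
$$n^{-\alpha(\theta+1)/\{\alpha(\theta+1)+p-1\}},\tag{1}$$
with all $n$ points labeled (Kim, Ohn and Kim, 2021). García and Petersen (2025) give a matching lower bound for Lipschitz boundaries. This rate is never faster than $1/n$. In contrast, the linear example of Wang and Shen (2007, Section 6.2) has regret $O_p((\log n_u/n_u)^{(\theta+1)/2})$ after tuning. There the boundary is located far more precisely than the width of the empty band around it. The density in that example is, however, its own mirror image. Does arbitrarily fast learning survive if one side of the valley is slightly denser than the other?

We answer this question in two parts. For linear large margin machines it does not survive. A factor $e^z$ in the density, where $z$ is the coordinate across the boundary, limits them to the rate $n^{-2(\theta+1)/(\theta+3)}$. Yet the data still support arbitrarily fast learning. We construct a *balanced grouping* method and show that it attains the minimax rate
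$$n_u^{-\alpha(\theta+1)/(2\alpha+\theta+p-2)}\tag{2}$$
for valleys that are symmetric up to a smooth tilt. The denominator in (2) is smaller than that in (1) by $(\alpha-1)(\theta-1)$, and the exponent tends to $(\theta+1)/2$ as $\alpha\to\infty$. The symmetric part of the density is unknown and may be discontinuous.

The closest results outside classification concern the edge of a support (Hall, 1982; Härdle, Park and Tsybakov, 1995; Hall, Nussbaum and Stern, 1997). The gain from pooling many points near a slowly rising edge goes back to the first and third of these works. Their rates, which resemble our rate for locating the boundary, are governed by the remainder after a leading power in the density. A factor $e^z$ leaves a first-order remainder however smooth it is, and our densities need have no such expansion. The rates faster than $1/n$ of Audibert and Tsybakov (2007) come from smoothness of $P(Y=1|X=x)$, which is not assumed here.

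Section 2 describes the methods, Section 3 states the theory with two examples, and Section 4 discusses its scope. Proofs are in the appendix.

## 2. Methodology

Throughout, $\theta>1$ and $x=(t,z)$, with $t\in[-1,1]^{p-1}$ and $z\in[-1,1]$. For $p=1$, functions of $t$ are constants. We set $\mathrm{Sign}(0)=1$.

### 2.1 Large Margin Machines

Write a linear function as $f(x)=\tilde w_f^Tx+w_{f,0}$, with coefficient vector $w_f=(\tilde w_f,w_{f,0})$. A *linear large margin machine* minimizes
$$s(f,g)=C_1\sum_{i\le n_l}L(y_if(x_i))+C_2\sum_{j>n_l}U(g(x_j))+\frac{C_3}2\|w_f-w_g\|^2+J(\tilde w_g)\tag{3}$$
over $f,g\in\mathcal F$. Here $L$ is any nonincreasing real function, $U(v)=L(|v|)$ is its grouping loss, and $J$ is any even function. The regularizers are nonnegative, and $C_3=\infty$ imposes $f=g$. The class $\mathcal F$ is either the class of all linear functions or a class with a fixed margin width $\gamma>0$,
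$$\mathcal F_\gamma=\{(z-\ell(t))/\gamma:\ \ell\text{ affine},\ \|\ell\|_\infty\le3/4\}.$$
We assume that the minimum is attained. All these ingredients may depend on the sample sizes and even on the true distribution, but not on the sample.

With $J(\tilde w)=\|\tilde w\|^2/2$, the hinge loss gives SSVM and the $\psi$-loss gives SPSI. The hinge loss with $C_3=\infty$ gives TSVM.

### 2.2 Proposed Methodology

The motivation is as follows. Every unlabeled point in (3) repels the boundary, so the denser side of a tilted valley pushes harder. For a margin of width $r$ this causes a bias of order $r^2$, as for a nonnegative kernel in mode estimation (Eddy, 1980). We remove the bias by giving less weight to the denser side.

The method uses the constants $\alpha>1$, $\theta$ and $M\ge1$ of Section 3.1. First we round the corners of the hinge. Let $\phi_1,\phi_2$ be $C^\infty$ probability densities with compact supports in $(0,1/(4M^2))$ and $(1/2,1)$. Let $U_0$ be the even function with
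$$U_0''=\phi_2-\phi_1\text{ on }[0,\infty),\qquad U_0'(0)=U_0(1)=0.$$
Then $U_0$ is a smooth grouping loss supported in $[-1,1]$, with $0\le U_0\le1$, $|U_0'|\le1$, and $U_0\ge1/4$ on $[-1/4,1/4]$.

Put $1/r=\lceil n_u^{1/(2\alpha+\theta+p-2)}\rceil$ and $k=\lceil\alpha\rceil-1$. Divide $[-1,1]^{p-1}$ into cubes $Q$ of side $2r$ with centers $t_Q$, and use the coordinate $a=(t-t_Q)/r$ on $Q$. Let $\mathcal B$ be the space of polynomials in $a$ of degree at most $k$. Let $\mathcal W$ be the space of polynomials in $(a,v)$ of degree at most $k-1$ that are odd in $v$. On both spaces, $\|\cdot\|$ is the Euclidean norm of the coefficients.

A candidate boundary $\ell\in\mathcal B$ gives the point $x_j$ the signed margin $v_j=(z_j-\ell(a_j))/r$. A candidate tilt $\pi\in\mathcal W$ gives it the weight $e^{-\pi(a_j,v_j)}$. With sums over the unlabeled points having $t_j\in Q$, we seek $(\ell,\pi)$ such that
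$$\sum_je^{-\pi(a_j,v_j)}\,U_0'(v_j/\epsilon)\,\phi(a_j)=0\quad\text{for each monomial }\phi\in\mathcal B,\tag{4}$$
$$\sum_je^{-\pi(a_j,v_j)}\,U_0(v_j)\,\phi(a_j,v_j)=0\quad\text{for each monomial }\phi\in\mathcal W.\tag{5}$$
Here $\epsilon\in(0,1]$ is a small constant depending only on $(\alpha,\theta,p,M)$.

**Algorithm 1:** (Balanced grouping)

**Step 1.** (Initialization) On each cube, let $\tilde\ell$ minimize $\sum_jU_0((z_j-\ell(a_j))/\gamma)$ over $\ell\in\mathcal B$ with $\|\ell\|_\infty\le3/4$, where $\gamma=r/\log^2n_u$.

**Step 2.** (Balancing) Let $(\hat\ell,\hat\pi)$ minimize the sum of squares of the left sides of (4) and (5), subject to $\|\ell-\tilde\ell\|\le r/\log n_u$ and $\|\pi\|\le1/\log n_u$. Set $\hat b(t)=\hat\ell(a)$ on $Q$.

**Step 3.** (Labeling) Return $\hat f(x)=\hat\sigma(z-\hat b(t))$, where $\hat\sigma=\mathrm{Sign}\big(\sum_{i\le n_l}y_i\,\mathrm{Sign}(z_i-\hat b(t_i))\big)$.

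### 2.3 Connection With Existing Methods

Step 1 is a smooth, local version of the soft margin rule of Ben-David et al. (2009). With the weights held fixed, (4) is the stationarity condition of an ordinary grouping loss. With the boundary held fixed, (5) is the stationarity condition of the convex function $\pi\mapsto\sum_jU_0(v_j)e^{-\pi(a_j,v_j)}$. This is entropy balancing (Hainmueller, 2012), applied to the two sides of the margin. Ma, Kim and Genton (2013) treat the related problem of estimating the center of a symmetric population under selection bias.

## 3. Statistical Learning Theory

### 3.1 Assumptions and Theorems

Let $\mathcal H(\beta,M)$ consist of the functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $M$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

**Assumption A.** (Boundary) $f^*(x)=\sigma(z-b(t))$, where $\sigma=\pm1$, $b\in\mathcal H(\alpha,M)$ and $|b|\le1/2$.

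**Assumption B.** (Tilted valley) The density of $X$ is $q(t,|z-b(t)|)\,e^{h(x)}$, where $h\in\mathcal H(\alpha-1,M)$ and $q$ is measurable with $v^\theta/M\le q(t,v)\le Mv^\theta$.

**Assumption C.** (Noise) $P(Y\ne\mathrm{Sign}(f^*(x))\,|\,X=x)\le\tau<1/2$.

For the first theorem, fix an even probability density $\nu$ on $[-1,1]^{p-1}$. Let $P_\delta$ have input density proportional to
$$\nu(t)\,|z-\delta|^\theta e^z,$$
with the label $\mathrm{Sign}(z-\delta)$ flipped independently with probability $\tau$. The example of Wang and Shen has $p=2$, $\nu(t)\propto|t|^\theta$, $\delta=0$, and no factor $e^z$.

**Theorem 1** *(Limit of large margin learning) There are $c_1,c_2>0$, depending only on $(\theta,p,\nu,\tau)$, with the following property. Take any sample sizes and any linear large margin machine. Suppose that $\tau=0$, or that $L$ is constant on $(-\infty,0)$, as for SPSI. Under $P_\delta$ with $\delta=c_1n^{-2/(\theta+3)}$, with probability at least $1/5$, the cost (3) has a global minimizer $(\hat f,\hat g)$ such that*
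$$e(\hat f,f^*)\ge c_2n^{-2(\theta+1)/(\theta+3)}\qquad\text{or}\qquad\min_\pm e(\pm\hat g,f^*)\ge c_2n^{-(\theta+1)/(\theta+3)}.$$
*If $p=1$ or $C_3=\infty$, the second alternative can be deleted.*

Thus, however deep the valley, either classification is slower than $n^{-2}$ or grouping is slower than $n^{-1}$. One distribution works against all machines, including those in which the minimization selects the margin width. The reference to *a* minimizer is needed because the cost may be constant. The next result shows that the exponent $2(\theta+1)/(\theta+3)$ is exact.

**Theorem 2** *(Sharpness) Suppose that Assumptions A-C hold with $\alpha=2$, $\sigma=1$, $b$ affine and $q(t,v)=\kappa v^\theta$ for a constant $\kappa$, as they do for $P_\delta$ with $\nu$ uniform. The machine with $U=U_0$, $(C_1,C_2,C_3)=(0,1,\infty)$, $J=0$ and $\mathcal F=\mathcal F_\gamma$, $\gamma=n_u^{-1/(\theta+3)}$, satisfies*
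$$Ee(\hat f,f^*)=O\big(n_u^{-2(\theta+1)/(\theta+3)}\big)$$
*for any choice of minimizer.*

Balancing removes the limit.

**Theorem 3** *(Rate of balanced grouping) Under Assumptions A-C, Algorithm 1 satisfies, for $n_u\ge2$,*
$$Ee(\hat f,f^*)\le Kn_u^{-\alpha(\theta+1)/(2\alpha+\theta+p-2)}+\exp\{-n_l(1-2\tau)^2/8\},$$
*where $K$ depends only on $(\alpha,\theta,p,M,\tau)$.*

**Theorem 4** *(Minimax lower bound) Let $M$ be sufficiently large in terms of $(\alpha,\theta,p)$. There is $c>0$ such that every classifier, even one given the labels of all $n$ points, has expected regret at least $cn^{-\alpha(\theta+1)/(2\alpha+\theta+p-2)}$ under some distribution satisfying Assumptions A-C.*

**Corollary 5** *For such $M$, if $4(\theta+1)(1-2\tau)^{-2}\log n_u\le n_l\le n_u$, the minimax expected regret has the exact order (2).*

The rate (2) is faster than $1/n_u$ exactly when $(\alpha-1)(\theta-1)>p-1$.

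### 3.2 Theoretical Examples

In both examples the sample sizes are as in Corollary 5.

**Linear learning:** With $\nu$ uniform, $P_\delta$ satisfies Assumptions A-C for every $\alpha$, with $b=\delta$ and $h(x)=z$. Balanced grouping passes the limit of Theorem 1 once $\alpha>2+2(p-1)/(\theta-1)$. For instance, if $p=2$, $\theta=9$ and $\tau=0$, linear TSVM is limited to $n^{-5/3}$, whereas Algorithm 1 with $\alpha=18$ attains $n^{-4}$.

**Nonlinear learning:** Let the density be proportional to $|f^*(x)|^\theta e^{h_0(x)}$, and let Assumption C hold. Suppose that $f^*$ and $h_0$ are $C^\infty$ on the cube, that $\partial_zf^*>0$, and that $f^*(t,-1/2)<0<f^*(t,1/2)$. For example, $f^*$ may be a Gaussian kernel expansion. Its zero set is a smooth graph $z=b(t)$, and
$$f^*(x)=(z-b(t))\int_0^1\partial_zf^*\big(t,b(t)+y(z-b(t))\big)\,dy.$$
The integral is smooth and positive, so its $\theta$th power can be absorbed into $e^h$. The assumptions therefore hold for every $\alpha$, with $M$ depending on $\alpha$. For any $\eta>0$, the regret $O(n_u^{-(\theta+1)/2+\eta})$ is attainable. Arbitrarily fast learning thus needs neither exact symmetry nor a straight boundary.

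## 4. Discussion

A linear large margin machine can only be repelled by unlabeled points, and in a tilted valley this keeps its rate exponent below 2. Weights estimated from the same points restore the full minimax rate.

Theorem 1 does not contradict Wang and Shen (2007), whose example is symmetric. Their bound is stated for the best tuning in hindsight but is proved at a nonrandom tuning, and Theorem 1 shows that this route cannot give the same rate in tilted valleys. The theorem does not cover tuning on the training sample, local minimizers, or kernel machines, whose grouping functions could bend to imitate the tilt. Algorithm 1 requires $(\alpha,\theta,M)$ and a boundary given as a graph. Adaptive tuning and finite-sample numerical performance are not studied here.

## Appendix A. Technical Proofs

Constants $c,K$, and those implicit in $\lesssim$ and $\asymp$, do not depend on the sample sizes. For densities, put $H^2(m,m')=\int(\sqrt m-\sqrt{m'})^2$. The total variation distance between samples of size $n$ is at most $\sqrt n\,H(m,m')$, whether or not some labels are erased (Tsybakov, 2009, Section 2.4).

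**Proof of Theorem 1:** Step 1 writes the sample, up to a small error, as a symmetric sample plus extra points on one side. Step 2 shows by reflection that these points push a minimizer to the wrong side. Step 3 converts this into regret. In this proof $r=(2\theta\delta)^{1/2}$, and $c_1$ is small enough that $2\delta\le r\le1/4$.

**Step 1:** Let $m(x,y)$ be the joint density of $P_\delta$, and let $m^-(x,y)=m(-x,-y)$. For $z\ge2\delta$, either both vanish or
$$\log\frac m{m^-}=2z-\theta\log\frac{z+\delta}{z-\delta}\in\Big[2z-\frac{4\theta\delta}z,\ 2z\Big].\tag{6}$$
In particular, $m\ge m^-$ on $\{z\ge r\}$. Define a probability density $\bar m$ to be $(m+m^-)/2$ on $\{|z|<r\}$ and $m$ elsewhere. Since $|\sqrt m-\sqrt{\bar m}|\le|\sqrt m-\sqrt{m^-}|$ and the logarithm in (6) is bounded,
$$H^2(m,\bar m)\lesssim\delta^{\theta+1}+\int_{2\delta}^rz^\theta(z+\delta/z)^2dz\lesssim\delta^{(\theta+3)/2},$$
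where we used $\theta>1$. For small $c_1$, the samples from $m$ and $\bar m$ are within $1/20$ in total variation.

Write $\bar m=m_0+m_1$ with $m_0=\min(\bar m,\bar m^-)$. Then $m_0$ is invariant under the reflection $(x,y)\mapsto(-x,-y)$. The remainder $m_1$ is supported on $\{z\ge r\}$, and also on $\{y=1\}$ if $\tau=0$. Draw a sample from this mixture, and call a point *symmetric* or *extra* according to its component. Form four samples by either reflecting all symmetric labeled points or not, and either reflecting all symmetric unlabeled points or not. Each of the four is distributed as a sample from $\bar m$.

**Step 2:** Call a linear function *$\eta$-close* if it equals $\lambda(z-\ell(t))$ with $\lambda>0$ and $\|\ell-\delta\|_\infty<\eta$. This implies $\|\nabla\ell\|_1<\eta$. Call a sample *bad* if it has a minimizer $(f,g)$ such that $f$ is not $\delta$-close, or such that $p\ge2$ and neither $g$ nor $-g$ is $r$-close. We claim that one of the four samples is bad.

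Let $S$ be a sample among the four with the smallest minimum cost, and let $(f,g)$ be a minimizer for it. Suppose that $S$ is not bad. Then $w_{f,0}<0$, and $f>0$ on $\{z\ge r\}$. Moreover, there is a sign $\zeta$ such that
$$\zeta\tilde w_g^Tx\ge0\ \text{ whenever }z\ge r,\qquad\zeta\tilde w_g^T\tilde w_f\ge0.\tag{7}$$
For $p=1$, take the sign of the slope of $g$. For $p\ge2$, take the sign that makes $\zeta g$ $r$-close. Define
$$f^+(x)=\tilde w_f^Tx+|w_{f,0}|,\qquad g^+(x)=\zeta\tilde w_g^Tx+|w_{g,0}|.$$
Both belong to $\mathcal F$, since in $\mathcal F_\gamma$ we have $\zeta=1$ and $\|\ell\|_\infty=|\ell(0)|+\|\nabla\ell\|_1$. If $f=g$, then $f^+=g^+$.

We have $f^+(x)=-f(-x)$. Also, either $|g^+(x)|=|g(x)|$ for all $x$, or $|g^+(x)|=|g(-x)|$ for all $x$. Obtain $S'$ from $S$ by reflecting the symmetric labeled points and, in the second case, also the symmetric unlabeled points. Then $S'$ is one of the four samples. Compare the cost of $(f^+,g^+)$ on $S'$ with that of $(f,g)$ on $S$.

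- Each symmetric point contributes the same amount.
- At an extra unlabeled point, $|g^+|=|\tilde w_g^Tx|+|w_{g,0}|\ge|g|$ by (7), so the loss does not increase.
- At an extra labeled point, $f^+>f>0$. If $y=1$, the loss does not increase. If $y=-1$, then $\tau>0$, and the loss is unchanged because $L$ is constant on $(-\infty,0)$.
- The term $J$ is unchanged, and $\|w_{f^+}-w_{g^+}\|\le\|w_f-w_g\|$ by (7) and the triangle inequality.

By the choice of $S$, the pair $(f^+,g^+)$ is therefore a minimizer for $S'$. Its intercept $|w_{f,0}|$ is positive, so $f^+$ is not $\delta$-close and $S'$ is bad. This proves the claim. Consequently, a sample is bad with probability at least $1/4$ under $\bar m$, and at least $1/5$ under $m$.

**Step 3:** Let $\eta\le1/4$. We show that a linear $f$ that is not $\eta$-close has $e(f,f^*)\gtrsim\eta^{\theta+1}$ under $P_\delta$. The regret is $1-2\tau$ times the probability of disagreeing with $\mathrm{Sign}(z-\delta)$. If $f$ is nonincreasing in $z$, then for each $t$ it disagrees on all of $\{z>\delta\}$ or on all of $\{z<\delta\}$, so its regret is bounded below by a constant.

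Otherwise, $f=\lambda(z-\ell(t))$ with $\lambda>0$ and $\|\ell-\delta\|_\infty\ge\eta$. Put $\ell_1=(\ell-\delta)/\|\ell-\delta\|_\infty$. Then
$$e(f,f^*)\gtrsim\int\min(|\ell-\delta|,1/2)^{\theta+1}\nu\,dt\ge\eta^{\theta+1}\int|\ell_1|^{\theta+1}\nu\,dt\gtrsim\eta^{\theta+1},$$
by equivalence of norms on affine functions. Taking $\eta=\delta$ and $\eta=r$ gives the two alternatives. For $p=1$ only the first arises. For $C_3=\infty$, a function $g=f$ that is not $r$-close is not $\delta$-close either. ∎

**Proof of Theorem 2:** Apply Lemma 6 below with $Q=[-1,1]^{p-1}$, degree one and $b_0=b$. Outside an event of probability smaller than every power of $1/n_u$, each minimizer has the form $b+\gamma\hat d$ with $\|\hat d\|\le K$. For large $n_u$ it is an interior point, so $G_n(\hat d)=0$, where for affine $d,d'$,
$$\langle G_n(d),d'\rangle=\frac1{n_u\gamma^{\theta+1}}\sum_jU_0'\Big(\frac{z_j-b(t_j)}\gamma-d(t_j)\Big)d'(t_j).$$
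Since $h$ is Lipschitz, $EG_n=G+O(\gamma)$ uniformly on $\|d\|\le K$, where
$$\langle G(d),d'\rangle=\kappa\int\Phi(d(t))d'(t)e^{h(t,b(t))}dt,\qquad\Phi(y)=\int_0^1U_0'(v)\big(|v+y|^\theta-|v-y|^\theta\big)dv.$$
We have $\Phi(0)=0$, $\Phi'(0)<0$, and $y\Phi(y)<0$ for $y\ne0$. Hence $-y\Phi(y)\gtrsim y^2$ on bounded sets, and taking $d'=d$ gives $\|G(d)\|\gtrsim\|d\|$. Thus $\|\hat d\|\lesssim\sup\|G_n-G\|$.

By Lemma 7 with $N=n_u\gamma^{\theta+1}=\gamma^{-2}$, this supremum has $(\theta+1)$th moment $O(\gamma^{\theta+1})$. The regret is $O((\gamma\|\hat d\|)^{\theta+1})$, so its expectation is $O(\gamma^{2(\theta+1)})$. ∎

**Proof of Theorem 3:** We may assume that $n_u$ is large. Step 1 approximates (4) and (5) by a deterministic system with a known root. Step 2 shows that this root is nondegenerate. Steps 3 and 4 bound the errors of $\hat b$ and $\hat\sigma$.

**Step 1:** Fix a cube $Q$. Let $b_0\in\mathcal B$ be the Taylor polynomial of $b$ at $t_Q$, so that $|b-b_0|\lesssim r^\alpha$ on $Q$. Write $\ell=b_0+rd$ and $\xi=(d,\pi)\in\mathcal B\times\mathcal W$. We restrict $\xi$ to a fixed ball about zero on which $\|d\|_\infty\le1/2$. For $\xi'=(d',\pi')\in\mathcal B\times\mathcal W$, put
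$$\Psi_{\xi'}(a,v)=U_0'(v/\epsilon)d'(a)+U_0(v)\pi'(a,v).$$
This function is odd in $v$ and vanishes for $|v|\ge1$. With $N=n_ur^{\theta+p}\asymp r^{-2(\alpha-1)}$, define
$$\langle F_n(\xi),\xi'\rangle=N^{-1}\sum_je^{-\pi(a_j,v_j)}\Psi_{\xi'}(a_j,v_j).$$
Step 2 of the algorithm minimizes $\|F_n\|$.

Substitute $t=t_Q+ra$ and $z=b(t)+rw$. Then $v=w-d(a)+O(r^{\alpha-1})$, so only points with $|w|\le2$ contribute. The function $q_r(a,w)=r^{-\theta}q(t,r|w|)$ is even in $w$ and lies between $|w|^\theta/M$ and $M|w|^\theta$. The map $(t,y)\mapsto h(t,b(t)+y)$ belongs to $\mathcal H(\alpha-1,K)$ on $|y|\le1/2$. Taylor's theorem therefore gives
$$h(t,b(t)+rw)=h_Q+\pi_e(a,w)+\pi^*(a,w)+O(r^{\alpha-1}).$$
Here $|h_Q|\le M$, the polynomial $\pi_e$ is even in $w$, $\pi^*\in\mathcal W$, and both polynomials have coefficients $O(r)$. It follows that $EF_n=F+O(r^{\alpha-1})$ uniformly, where
$$\langle F(\xi),\xi'\rangle=\iint e^{\pi^*(a,w)-\pi(a,w-d(a))}\,\Psi_{\xi'}(a,w-d(a))\,e^{h_Q+\pi_e(a,w)}q_r(a,w)\,dw\,da.$$
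At $\xi^*=(0,\pi^*)$ the integrand is odd in $w$, so $F(\xi^*)=0$. The set $\{t\in Q,|w|\le2\}$ has probability $O(r^{\theta+p})$. By Lemma 7, $\Delta=\sup\|F_n-F\|$ satisfies
$$E\Delta^{\theta+1}\lesssim(r^{\alpha-1}+N^{-1/2})^{\theta+1}\lesssim r^{(\alpha-1)(\theta+1)}.\tag{8}$$

**Step 2:** Differentiation in $\xi$ never acts on $q_r$. Thus $F$ has bounded second derivatives, and its derivative at $\xi^*$ is $-e^{h_Q}A+O(r)$, where
$$\langle A(d,\pi),\xi'\rangle=\iint\big(d\,\partial_v\Psi_{\xi'}+\pi\Psi_{\xi'}\big)q_r\,dv\,da.$$
By the construction of $U_0$, for each $a$,
$$\int\epsilon^{-1}U_0''(v/\epsilon)q_r(a,v)\,dv\ge2\epsilon^\theta\big\{2^{-\theta}/M-M(4M^2)^{-\theta}\big\}\ge\epsilon^\theta2^{-\theta}/M.$$
Since $\pi$ is odd in $v$, we have $|\pi|\lesssim\epsilon\|\pi\|$ on $|v|\le\epsilon$. Also, $\iint U_0\pi^2q_r\gtrsim\|\pi\|^2$ by equivalence of norms. With $c,K$ independent of $\epsilon$, these facts give
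$$\langle A(d,\pi),(d,0)\rangle\ge c\epsilon^\theta\|d\|^2-K\epsilon^{\theta+2}\|d\|\|\pi\|,$$
$$\langle A(d,\pi),(0,\pi)\rangle\ge c\|\pi\|^2-K\|d\|\|\pi\|.$$
Fix $\epsilon=\min(1,c/(2K))$. If $\|\pi\|\ge2K\|d\|/c$, the second expression is at least $c\|\pi\|^2/2$. Otherwise, the first is at least $c\epsilon^\theta\|d\|^2/2$. In either case, $\|A\xi\|\gtrsim\|\xi\|$. A Taylor expansion about $\xi^*$ now gives, for large $n_u$,
$$\|F(\xi)\|\gtrsim\|\xi-\xi^*\|\qquad\text{whenever }\|\xi\|\le3/\log n_u.\tag{9}$$

**Step 3:** Lemma 6 applies with $\gamma=r/\log^2n_u$, since $r^\alpha=o(\gamma)$ and $n_u|Q|\gamma^{\theta+1}\asymp N/\log^{2\theta+2}n_u$. Outside an event of probability smaller than every power of $1/n_u$, we get $\|\tilde\ell-b_0\|\le r/\log n_u$. Then $\xi^*$ is feasible in Step 2 of the algorithm, and all feasible points lie in the range of (9). The minimizer $\hat\xi$ therefore satisfies
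$$\|\hat\xi-\xi^*\|\lesssim\|F(\hat\xi)\|\le\|F_n(\hat\xi)\|+\Delta\le\|F_n(\xi^*)\|+\Delta\le2\Delta.$$
Hence $\sup_Q|\hat b-b|\lesssim r\Delta+r^\alpha$. On the exceptional event, $\hat b$ is still bounded. By (8), $E\sup_Q|\hat b-b|^{\theta+1}\lesssim r^{\alpha(\theta+1)}$, uniformly in $Q$.

**Step 4:** Let $D$ be the probability that a new input falls between the graphs of $\hat b$ and $b$. Assumption B gives $D\lesssim\int|\hat b-b|^{\theta+1}dt$, so $ED\lesssim r^{\alpha(\theta+1)}$.

Given the unlabeled data, the variables $\sigma y_i\,\mathrm{Sign}(z_i-\hat b(t_i))$ are independent with mean at least $1-2\tau-2D$. If $D\le(1-2\tau)/4$, Hoeffding's inequality bounds the conditional probability of $\hat\sigma\ne\sigma$ by $\exp\{-n_l(1-2\tau)^2/8\}$. By Markov's inequality, $D>(1-2\tau)/4$ has probability $O(ED)$. The theorem follows from $e(\hat f,f^*)\le D+I(\hat\sigma\ne\sigma)$. ∎

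**Proof of Theorem 4:** We use Assouad's method (Tsybakov, 2009). Take the cubes of Section 2.2, with $n$ in place of $n_u$, and put $\delta=c_0r^\alpha$ for a small $c_0\le1/4$. Let $\varphi$ and $\chi$ be even $C^\infty$ functions with values in $[0,1]$, compactly supported in $(-1,1)^{p-1}$ and $(-1,1)$, and equal to one on $[-1/2,1/2]^{p-1}$ and $[-1/2,1/2]$. For signs $\omega=(\omega_Q)$, define
$$b_\omega(t)=\delta\sum_Q\omega_Q\varphi((t-t_Q)/r),\qquad\rho_\omega(x)=\kappa|z-b_\omega(t)\chi(z/r)|^\theta.$$
Let $X$ have density $\rho_\omega$, with label $\mathrm{Sign}(z-b_\omega(t))$. The normalizing constant $\kappa\asymp1$ does not depend on $\omega$, by the substitution $z\mapsto-z$ over each cube.

We have $b_\omega\in\mathcal H(\alpha,M)$ and $\rho_\omega=\kappa|z-b_\omega|^\theta e^h$, where
$$h=\theta\log\Big(1+\frac{b_\omega(t)(1-\chi(z/r))}{z-b_\omega(t)}\Big),$$
taken to be zero for $|z|\le r/2$. Elsewhere $|z-b_\omega|\ge r/4$. Thus the derivatives of $h$ of each order $j$ are $O(c_0r^{\alpha-1-j})$, and $h\in\mathcal H(\alpha-1,M)$ for small $c_0$. Assumptions A-C hold.

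Let $\omega,\omega'$ differ only at $Q$. The two distributions agree outside $Q\times[-r,r]$, and their labels agree for $|z|>2\delta$. Hence
$$H^2\lesssim r^{p-1}\Big(\delta^{\theta+1}+\delta^2\int_{2\delta}^rz^{\theta-2}dz\Big)\lesssim c_0^2r^{2\alpha+\theta+p-2}\le c_0^2/n.$$
For small $c_0$, the two samples are within $1/2$ in total variation.

Where $\varphi((t-t_Q)/r)=1$ and $|z|\le\delta/2$, the two labels are opposite and both densities are at least $\kappa(\delta/2)^\theta$. For any decision function, the two regrets incurred over $Q$ therefore sum to at least $cr^{p-1}\delta^{\theta+1}$. By the total variation bound, the two expected regrets over $Q$ sum to at least half of this. Averaging over $\omega$ and summing over the $r^{-(p-1)}$ cubes gives an expected regret $\gtrsim\delta^{\theta+1}$. ∎

**Lemma 6** *(Initialization) Suppose that Assumptions A and B hold. Let $Q\subseteq[-1,1]^{p-1}$ be a cube of volume $|Q|$, with $|Q|=1$ if $p=1$. Let $\gamma\le1/4$ satisfy $n_u|Q|\gamma^{\theta+1}\ge n_u^\beta$ for a fixed $\beta>0$. Let $b_0$ be a polynomial of degree at most $k$ with $|b-b_0|\le\gamma$ on $Q$. Put*
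$$S(\ell)=\sum_{j>n_l:\ t_j\in Q}U_0((z_j-\ell(t_j))/\gamma).$$
*With probability at least $1-K\exp(-cn_u^\beta)$, every minimizer $\tilde\ell$ of $S$ over polynomials of degree at most $k$ with $\sup_Q|\ell|\le3/4$ satisfies $\sup_Q|\tilde\ell-b_0|\le K\gamma$.*

**Proof:** Integration in $z$, followed by equivalence of norms on polynomials, gives
$$ES(\ell)\asymp n_u\gamma\int_Q(\gamma+|\ell-b|)^\theta dt\asymp n_u|Q|\gamma\big(\gamma+\sup_Q|\ell-b_0|\big)^\theta.\tag{10}$$
Take a $\gamma/n_u$-net of the feasible set in the supremum norm, of size polynomial in $n_u$. The summands lie in $[0,1]$, so Chernoff's bounds give $ES/2\le S\le2ES$ on the net with the stated probability. Moving to the nearest point of the net changes $S$ and $ES$ by at most one. For large $n_u$, therefore, $ES/4\le S\le4ES$ on the whole feasible set. Since $b_0$ is feasible, the value of $ES$ at $\tilde\ell$ is at most $16ES(b_0)$. Now apply (10). ∎

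**Lemma 7** *(Uniform fluctuation) Let $\psi(x,\xi)$ be continuously differentiable in $\xi$ on a fixed Euclidean ball $B$. Suppose that $|\psi|+\|\nabla_\xi\psi\|\le KI(x\in R)$, where $n_uP(X\in R)\le KN$ and $N\ge1$. Then*
$$V(\xi)=N^{-1}\sum_{j>n_l}\{\psi(X_j,\xi)-E\psi(X_j,\xi)\}$$
*satisfies $E\sup_B|V|^m\lesssim N^{-m/2}$ for each fixed $m\ge1$.*

**Proof:** By Jensen's inequality we may take $m>\max(2,\dim B)$. Sobolev's inequality gives $\sup_B|V|^m\lesssim\int_B(|V|^m+\|\nabla V\|^m)$. At each $\xi$, Rosenthal's inequality bounds the expectation of the integrand by a constant times $N^{-m}(N^{m/2}+N)\lesssim N^{-m/2}$. ∎
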